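\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amsthm,amssymb,enumitem}
\usepackage[round]{natbib}

\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mc}{\mathcal}
\newcommand{\s}{\mathfrak{s}}
\newcommand{\cdev}{C_{\mathrm{dev}}}
\newcommand{\cre}{C_{\mathrm{RE}}}
\newcommand{\bL}{\wh\beta^{\,\mathrm{L}}}
\newcommand{\bR}{\wh\beta^{\,\mathrm{R}}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{cond}{Condition}
\newtheorem{rem}{Remark}

\title{A short proof of consistency for moving window data segmentation
in high-dimensional regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the consistency theorem of Cho and
Owens for MOSEG, a two-stage estimator of multiple change points in
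high-dimensional linear regression. For the scanning stage, one comparison
between two grid points both locates the estimators and excludes duplicates.
For the refinement stage, the rate is read off from the inequality that already
controls the Lasso. We obtain the original rates with explicit constants. We
also show that the printed statement fails at two extremes of its tuning
parameter range, and we give a mild condition that corrects it. The condition
holds automatically for the recommended search radius and a penalty of the usual
order.
\end{abstract}

\section{Introduction}

Sparse linear models are a standard tool when the regressors outnumber the
observations \citep{buhlmann2011}. Over a long observation period their
coefficients may change, and the aim of data segmentation is to find out when.
We observe $(Y_t,x_t)\in\mathbb R\times\mathbb R^p$, $1\le t\le n$, with
\begin{equation}\label{eq:model}
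Y_t=x_t^\top\beta(t)+\varepsilon_t,\qquad
\beta(t)=\beta_j\ \text{ for }\ \theta_j<t\le\theta_{j+1},
\end{equation}
where $0=\theta_0<\theta_1<\dots<\theta_{q+1}=n$ and $\beta_j\ne\beta_{j-1}$.
Both $q$ and $\Theta=\{\theta_1,\dots,\theta_q\}$ are unknown.

Methods for~\eqref{eq:model} include plug-in least squares \citep{kaul2019},
dynamic programming \citep{rinaldo2021,xu2024}, wild binary segmentation
\citep{wang2021} and covariance scanning \citep{choli2025,choli2026}.
\citet{cho2024} introduced MOSEG, which compares Lasso estimators from adjacent
windows along a coarse grid and then refines each detected location by least
squares. Their main result, Theorem~1, states that MOSEG recovers $q$ and
localises all the change points whenever a deviation bound and a restricted
eigenvalue bound hold. That theorem is our subject, and our contributions are
as follows.

\begin{enumerate}[label=(\roman*)]
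\item \textbf{One comparison for Stage~1.} We choose a step length such that,
from any grid point on the slope of a peak, one step towards the change point
strictly increases the detector. This gives the accuracy and the uniqueness of
the local maximiser together. The original proof treats them separately, with
a case distinction on the search radius and two chains of block comparisons.

\item \textbf{One inequality for the Lasso and Stage~2.} On the interval between
a change point and its refined estimator, the wrong coefficient vector fits at
least as well as the right one. The basic inequality of the Lasso, applied to
this pair of vectors, bounds the length of the interval. One of the two deviation
events of the original proof is never used.

\item \textbf{A correction to the statement.} The printed theorem cannot be
proved verbatim. With the largest permitted search radius, a large change can
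hide a small neighbour. With a very large penalty and a badly conditioned
design, the refinement can fail. We give a counterexample of each kind and
exclude them by Condition~\ref{cond}. Apart from this condition, our hypotheses
are those of \citet{cho2024}, and our error bounds imply theirs.
\end{enumerate}

Section~\ref{sec:single} describes the method and states the results, and
Section~\ref{sec:conc} concludes. Appendix~\ref{app:lit} compares the argument
with earlier ones. The whole proof of the theorem is Appendix~\ref{app:thm},
which relies on no outside result. References to parts of \citet{cho2024}
follow the arXiv version of November 2023.

\paragraph{Notation.}
We write $|a|_\nu$ for the $\ell_\nu$-norm of a vector, $a_S$ for its restriction
to an index set $S$, and $y_+=\max(y,0)$. Intervals consist of integers. For an
interval $I\subset(0,n]$ with $|I|$ elements, let
\[
L_I(b)=\sum_{t\in I}(Y_t-x_t^\top b)^2,\qquad
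\|a\|_I^2=\frac1{|I|}\sum_{t\in I}(x_t^\top a)^2,\qquad
\beta^*_I=\frac1{|I|}\sum_{t\in I}\beta(t),
\]
and $z_I=\sum_{t\in I}(Y_t-x_t^\top\beta_I^*)x_t$. Finally,
$\delta_j=|\beta_j-\beta_{j-1}|_2$, $\delta_{\min}=\min_j\delta_j$, and $\s\ge1$
is the largest number of nonzero entries of any $\beta_j$.

\section{Single-bandwidth methodology}\label{sec:single}

\subsection{MOSEG}

The procedure of \citet{cho2024} takes a bandwidth $G\le n/2$, a penalty
$\lambda$, a grid resolution $r$, a threshold $D$ and a radius parameter $\eta$.

\subsubsection{Stage 1: Scanning on a grid}

Let $\wh\beta_I$ be any minimiser of $L_I(b)+\lambda\sqrt{|I|}\,|b|_1$. With
$g=\lfloor rG\rfloor$, the detector and the grid are\footnote{The original
formula counts the grid steps with $rG$ in place of $\lfloor rG\rfloor$. The two
agree when $rG$ is an integer. Otherwise the grid must be read as here, so that
the end of the sample is scanned.}
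\[
T_k=\sqrt{G/2}\;\bigl|\wh\beta_{(k,k+G]}-\wh\beta_{(k-G,k]}\bigr|_2,\qquad
k\in\mc T=\{G,G+g,G+2g,\dots\}\cap[G,n-G].
\]
A point $k\in\mc T$ is \emph{accepted} if $T_k>D$ and $k$ is the maximiser of
$T_l$ over $\{l\in\mc T:|l-k|\le\eta G\}$. Ties go to the smallest index, as in
\citet{kirchklein}. The accepted points are the pre-estimators
$\wt\theta_1<\dots<\wt\theta_{\wh q}$.

\subsubsection{Stage 2: Refining the locations}

Let $\bL_j$ and $\bR_j$ be the Lasso estimators on the windows
\begin{equation}\label{eq:windows}
\wt\theta_j-\lfloor G/2\rfloor+(-G,0]\qquad\text{and}\qquad
\wt\theta_j+\lfloor G/2\rfloor+(0,G],
\end{equation}
intersected with $(0,n]$. The final estimator $\wh\theta_j$ is any minimiser of
\[
Q_j(k)=L_{(\wt\theta_j-G,\,k]}(\bL_j)+L_{(k,\,\wt\theta_j+G]}(\bR_j),\qquad
\wt\theta_j-G<k\le\wt\theta_j+G.
\]

\subsection{Consistency of MOSEG}

The five assumptions below are those of \citet{cho2024}, with the same numbering.

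\begin{assum}\label{a:mom}
The $x_t$ and $\varepsilon_t$ are centred, with
$\mathsf{Var}(\varepsilon_t)=\sigma_\varepsilon^2$ and
$\mathsf{Cov}(x_t)=\Sigma_x$. The eigenvalues of $\Sigma_x$ lie between
$\omega>0$ and $\bar\omega<\infty$.
\end{assum}

\begin{assum}[Deviation bound]\label{a:dev}
For constants $C_0,\cdev>0$ and some $\rho=\rho_{n,p}\to\infty$, the following
event has probability tending to one:
\[
\mc D=\bigl\{|z_I|_\infty\le\cdev\rho\sqrt{|I|}\ \text{ whenever }
|I|\ge C_0\rho^2\text{ and }|I\cap\Theta|\le1\bigr\}.
\]
\end{assum}

This is their $\mc D^{(2)}$. They also require an event $\mc D^{(1)}$, on which
the same bound holds for $\sum_{t\in I}\varepsilon_tx_t$ whenever
$|I|\ge C_0\rho^2$. We do not need it.

\begin{assum}[Restricted eigenvalue]\label{a:re}
For constants $\cre>0$ and $\tau\in[0,1)$, the following event $\mc R$ has
probability tending to one: for all $a\in\mathbb R^p$ and $|I|\ge C_0\rho^2$,
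\[
\omega|a|_2^2-\frac{\cre\log p}{|I|^{1-\tau}}|a|_1^2\;\le\;\|a\|_I^2\;\le\;
\bar\omega|a|_2^2+\frac{\cre\log p}{|I|^{1-\tau}}|a|_1^2 .
\]
\end{assum}

\begin{assum}\label{a:bdd}
We have $\max_j\delta_j\le C_\delta$ for a constant $C_\delta$.
\end{assum}

\begin{assum}\label{a:band}
(a) $\theta_{j+1}-\theta_j\ge2G$ for $0\le j\le q$. (b) For a large enough
constant $C_1$,
\[
\delta_{\min}^2G\ge C_1\max\bigl\{\omega^{-2}\s\rho^2,\,
(\omega^{-1}\s\log p)^{1/(1-\tau)}\bigr\}.
\]
\end{assum}

The original proof leaves the size of $C_1$ unspecified. We take
$C_1\ge C_\delta^2\max\{C_0\omega^2,(64\cre)^{1/(1-\tau)}\}$, so that
Assumptions~\ref{a:bdd} and~\ref{a:band}(b) give
\begin{equation}\label{eq:m0}
G\ge m_0:=\max\bigl\{C_0\rho^2,\,(64\cre\,\omega^{-1}\s\log p)^{1/(1-\tau)}\bigr\}.
\end{equation}
When $q=0$, we set $\delta_{\min}=\infty$ and read Assumption~\ref{a:band}(b)
as~\eqref{eq:m0}.

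The next condition is absent from the printed theorem.
Section~\ref{sec:verify} shows that it is usually automatic, and that the theorem
is false if either part is deleted.

\begin{cond}\label{cond}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\delta_i\{(1+5\eta/4)G-|\theta_i-\theta_j|\}\le\frac23\delta_jG$ for all
distinct $i,j\in\{1,\dots,q\}$.
\item $64\,\bar\omega\s\lambda^2\le\omega^3\delta_{\min}^2G$.
\end{enumerate}
\end{cond}

\begin{thm}\label{thm}
Let Assumptions~\ref{a:mom}--\ref{a:band} hold, and let $\lambda\ge4\cdev\rho$,
$r\in[1/G,1/4)$, $\eta\in(4r,1]$ and
\begin{equation}\label{eq:thr}
\frac{48\sqrt\s\,\lambda}{\omega}<D<\frac{\eta}{4\sqrt2}\,\delta_{\min}\sqrt G.
\end{equation}
The following statements hold on $\mc D\cap\mc R$.
\begin{enumerate}[label=(\roman*)]
\item Under Condition~\ref{cond}(a), we have $\wh q=q$ and, for every $j$,
\[
|\wt\theta_j-\theta_j|\le\frac{16\sqrt{2\s G}\,\lambda}{\omega\delta_j}
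+\frac{\lfloor rG\rfloor}2<\frac{\eta G}4<\Bigl\lfloor\frac G2\Bigr\rfloor .
\]
\item If Condition~\ref{cond}(b) also holds, then for every $j$,
\begin{equation}\label{eq:rate}
|\wh\theta_j-\theta_j|\le
\max\Bigl\{m_0,\ \frac{144\,\cdev^2\,\s\rho^2}{\omega^2\delta_j^2}\Bigr\}.
\end{equation}
In particular, with $c_0=\max\{144\cdev^2/\omega^2,\ C_\delta^2C_0,\
C_\delta^2(64\cre/\omega)^{1/(1-\tau)}\}$,
\begin{equation}\label{eq:rate:orig}
\max_{1\le j\le q}\delta_j^2|\wh\theta_j-\theta_j|\le
c_0\max\bigl\{\s\rho^2,\,(\s\log p)^{1/(1-\tau)}\bigr\}.
\end{equation}
\end{enumerate}
\end{thm}

The original part~(i) has $48$ in place of $16$ and $\lfloor rG\rfloor$ in place
of $\lfloor rG\rfloor/2$. The original part~(ii) is~\eqref{eq:rate:orig} with an
unspecified $c_0$. Serial dependence and tail behaviour enter only through the
probability of $\mc D\cap\mc R$. Proposition~2 of \citet{cho2024} addresses that
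separate question for linear processes.

\subsection{Verification of Condition~\ref{cond}}\label{sec:verify}

By Assumption~\ref{a:band}(a), the expression in braces in
Condition~\ref{cond}(a) is at most $(5\eta/4-1)G\le G/4$. Hence part~(a) holds in
each of the following cases:
\begin{itemize}
\item $\eta\le4/5$, which includes the value $\eta=1/2$ recommended by
\citet{cho2024};
\item $q\le1$, or consecutive change points are at least $9G/4$ apart;
\item the sizes of consecutive changes differ by a factor of at most $8/3$.
\end{itemize}
Part~(b) holds in each of the following cases:
\begin{itemize}
\item $\lambda\le K\rho$ for a constant $K$, and $C_1\ge64K^2\bar\omega/\omega$
in Assumption~\ref{a:band}(b);
\item $\bar\omega/\omega\le1152/\eta^2$, for every $\lambda$ permitted
by~\eqref{eq:thr}, as is seen by squaring~\eqref{eq:thr}.
\end{itemize}
The original proof uses part~(b) with $13824$ in place of $64$. It attributes
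that inequality to Assumption~\ref{a:band}(b), which is justified when $\lambda$
is of order $\rho$.

\begin{prop}\label{prop}
There are two sequences of models and tuning parameters that satisfy the
hypotheses in the first sentence of Theorem~\ref{thm}, for any fixed $C_1$ and
all large $n$, on which $\mc D^{(1)}\cap\mc D\cap\mc R$ holds surely, and which
behave as follows.
\begin{enumerate}[label=(\roman*)]
\item In the first, Condition~\ref{cond}(b) holds and $\wh q<q$.
\item In the second, Condition~\ref{cond}(a) holds and, for any fixed $c_0$ and
all large $n$, \eqref{eq:rate:orig} fails with probability at least $1/2$.
\end{enumerate}
\end{prop}

\begin{rem}\label{rem}
Condition~\ref{cond}(a) serves only to prevent a neighbouring peak from
suppressing a detection. Without it, the proof still shows that each
pre-estimator satisfies the bound in~(i) for some change point, and that no
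change point is detected twice. The condition can be dropped for all
$\eta\in(4r,1]$ if local maxima are taken over an interval of \emph{length}
$\eta G$, that is, of radius $\eta G/2$. This is how \citet{cho2024} describe
their rule in words, although their formula has radius $\eta G$.
Appendix~\ref{app:i} covers both versions.
\end{rem}

\section{Conclusions}\label{sec:conc}

The consistency of MOSEG follows from the basic inequality for least squares,
used twice, and from one step along a perturbed triangular function. The argument
also shows where the radius and the penalty must be restricted. We do not claim
that the constants in Condition~\ref{cond} are best possible, and we have not
treated the multiscale extension MOSEG.MS.

\appendix
\numberwithin{equation}{section}
\numberwithin{thm}{section}

\section{Literature review and comparison with the existing proof}\label{app:lit}

\subsection{Sources of the ingredients}

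Lemma~\ref{lem:lasso} is the textbook Lasso argument
\citep{bickel2009,buhlmann2011}, with a restricted eigenvalue condition in the
form of \citet{loh2012}. The triangular signal in Lemma~\ref{lem:tent} is
standard for moving sums \citep{eichinger2018}. Versions of both lemmas appear in
\citet{cho2024}, and both are proved again below.

The acceptance rule is the $\eta$-criterion, described by \citet{meier2021} and
analysed asymptotically in other models by \citet{chokirch} and
\citet{kirchklein}. Locating the global maximiser of a uniformly perturbed
triangle is a familiar step; \citet[Section~7]{wu2026} gives a recent
deterministic version. Refinement by plug-in least squares is studied by
\citet{kaul2019} and \citet{xu2024}. These papers concern other estimators, and
the only earlier proof for MOSEG that we know is that of
\citet[Appendix~C.1]{cho2024}.

\subsection{What is simplified}

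For Stage~1, the original proof first evaluates the detector at the two grid
neighbours of $\theta_j$. It then treats $\eta=1$ and $\eta<1$ separately, and
makes a further comparison to obtain the error bound. Finally it excludes
duplicates through two families of $\lceil2/\eta\rceil-1$ inequalities, each
comparing a block of grid points with a point nearer to $\theta_j$. We keep the
idea of comparing with a nearer point. We set the length of the step by the
estimation error rather than by $\eta G$, and allow the step to cross $\theta_j$.
The comparison that excludes duplicates then also gives the error bound, and the
grid neighbours, the cases and the blocks are no longer needed.

For Stage~2, the original proof fixes a target radius in advance. For all $k$
beyond it, $Q_j(k)-Q_j(\theta_j)$ is split into three sums, which are bounded
separately and compared through two ratios. Our tools are the same: expansion of
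a square, H\"older's inequality and the restricted eigenvalue bounds. We use them
only in the two forms \eqref{eq:re} and \eqref{eq:basic} set up for the Lasso.
Stage~2 then takes one chain of inequalities on one interval, and the rate is its
output.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

We work on $\mc D\cap\mc R$, where the argument is deterministic. Put
\[
\kappa=\frac{4\sqrt{2\s}\,\lambda}{\omega\sqrt G},\qquad
U_k=\sqrt{2/G}\;T_k,\qquad D'=\sqrt{2/G}\;D .
\]
In these units, Condition~\ref{cond}(b) reads
$\bar\omega\kappa^2\le\omega\delta_{\min}^2/2$, and \eqref{eq:thr} reads
\begin{equation}\label{eq:kappa}
12\kappa<D'<\eta\delta_{\min}/4,\qquad\text{so that}\qquad
\kappa<\eta\delta_{\min}/48 .
\end{equation}

\subsubsection{Supporting lemmas}

Let $I$ be an interval with $m=|I|\ge m_0$ and $|I\cap\Theta|\le1$. By the
definition of $m_0$, the event $\mc R$ gives
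\begin{equation}\label{eq:re}
\omega|a|_2^2-\frac{\omega}{64\s}|a|_1^2\le\|a\|_I^2\le
\bar\omega|a|_2^2+\frac{\omega}{64\s}|a|_1^2\qquad(a\in\mathbb R^p).
\end{equation}
Since $L_I(b)=L_I(\beta_I^*)+m\|b-\beta_I^*\|_I^2-2z_I^\top(b-\beta_I^*)$, the
event $\mc D$ gives the basic inequality
\begin{equation}\label{eq:basic}
\|b'-\beta_I^*\|_I^2-\|b-\beta_I^*\|_I^2\le
\frac{L_I(b')-L_I(b)}m+\frac{2\cdev\rho}{\sqrt m}\,|b'-b|_1
\qquad(b,b'\in\mathbb R^p).
\end{equation}

\begin{lem}\label{lem:lasso}
If $|I|=G$, then $a=\wh\beta_I-\beta_I^*$ satisfies $|a|_2\le\kappa$ and
$|a|_1\le4\sqrt{2\s}\,\kappa$.
\end{lem}

\begin{proof}
We have $G\ge m_0$ by~\eqref{eq:m0} and $|I\cap\Theta|\le1$ by
Assumption~\ref{a:band}(a). In particular, the support $S$ of $\beta_I^*$ has at
most $2\s$ elements. With $\mu=\lambda/\sqrt G$, the optimality of $\wh\beta_I$
gives
\[
\{L_I(\wh\beta_I)-L_I(\beta_I^*)\}/G\le\mu(|\beta_I^*|_1-|\wh\beta_I|_1)
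\le\mu(2|a_S|_1-|a|_1).
\]
Take $(b',b)=(\wh\beta_I,\beta_I^*)$ in~\eqref{eq:basic}. As
$2\cdev\rho\le\lambda/2$, we obtain
\[
\|a\|_I^2+\frac\mu2|a|_1\le2\mu|a_S|_1\le2\mu\sqrt{2\s}\,|a|_2 .
\]
Hence $|a|_1\le4\sqrt{2\s}\,|a|_2$, so \eqref{eq:re} gives
$\|a\|_I^2\ge\omega|a|_2^2/2$. The last display then yields $|a|_2\le\kappa$.
\end{proof}

\begin{lem}\label{lem:tent}
Let $H_k=\sum_{j=1}^q\delta_j(1-|k-\theta_j|/G)_+$. For each $k\in\mc T$, at most
one summand is nonzero, and $|U_k-H_k|\le2\kappa$.
\end{lem}

\begin{proof}
The first claim follows from Assumption~\ref{a:band}(a). The jump at $\theta_j$
contributes to $\beta(t)-\beta(t-G)$ exactly when $t\in(\theta_j,\theta_j+G]$.
Averaging over $t\in(k,k+G]$ gives
\[
\beta^*_{(k,k+G]}-\beta^*_{(k-G,k]}
=\sum_{j=1}^q(1-|k-\theta_j|/G)_+\,(\beta_j-\beta_{j-1}),
\]
a vector of Euclidean norm $H_k$. Now apply Lemma~\ref{lem:lasso} to both
windows.
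\end{proof}

\subsubsection{Proof of Theorem~\ref{thm}~(i)}\label{app:i}

The sets $Z_j=\{k\in\mc T:|k-\theta_j|<G\}$ are nonempty and disjoint. Outside
them $U_k\le2\kappa<D'$, so no point there is accepted. Fix $j$, and let $k_j$ be
the smallest maximiser of $U$ on $Z_j$. We show that $k_j$ is the one accepted
point of $Z_j$.

Put $w=4\kappa G/\delta_j$, and let $h$ be the multiple of $g$ with $w<h\le w+g$.
We have $w<\eta G/12$ by~\eqref{eq:kappa} and $g\le rG<\eta G/4$, so
$h<\eta G/3$. Suppose that $k\in Z_j$ lies at distance $d>w+g/2$ from $\theta_j$.
Move $k$ by $h$ in the direction of $\theta_j$, possibly crossing it, and call
the new point $l$. The distance to $\theta_j$ falls by
\[
d-|d-h|=\min(h,\,2d-h)>w .
\]
Thus $l\in Z_j$ (recall that $2G\le\theta_j\le n-2G$) and
$H_l-H_k>\delta_jw/G=4\kappa$. By Lemma~\ref{lem:tent}, $U_l>U_k$. So $k$ is not
$k_j$, and $k$ is not accepted. Therefore $k_j$ and all accepted points of $Z_j$
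satisfy
\begin{equation}\label{eq:near}
|k-\theta_j|\le w+g/2<5\eta G/24,
\end{equation}
which is the bound claimed in~(i). An accepted point of $Z_j$ is then within
$\eta G/2$ of $k_j$, and so it equals $k_j$.

It remains to check that $k_j$ is accepted. By~\eqref{eq:near} and
$2\kappa<\delta_j/24$,
\[
U_{k_j}>\delta_j\bigl(1-\tfrac5{24}-\tfrac1{24}\bigr)=\tfrac34\delta_j>D' .
\]
Let $l\notin Z_j$ be a grid point within $\eta G$ of $k_j$. Then
$|l-\theta_i|\ge|\theta_i-\theta_j|-5\eta G/4$ for every $i$, so
$H_l\le\frac23\delta_j$ by Condition~\ref{cond}(a). Hence
$U_l<(\frac23+\frac1{24})\delta_j<U_{k_j}$, and $k_j$ is accepted. (With the
radius $\eta G/2$ of Remark~\ref{rem}, the whole neighbourhood of $k_j$ lies in
$Z_j$, and no such $l$ needs to be considered.) Finally,
$\eta G/4<\lfloor G/2\rfloor$ because $G\ge1/r>4$. \qed

\subsubsection{Proof of Theorem~\ref{thm}~(ii)}

Fix $j$. As $|\wt\theta_j-\theta_j|<G/4$, the windows in~\eqref{eq:windows} lie
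in $(\theta_j-2G,\theta_j]$ and $(\theta_j,\theta_j+2G]$, respectively. So the
bounds of Lemma~\ref{lem:lasso} apply to $\bL_j-\beta_{j-1}$ and $\bR_j-\beta_j$.
We may assume that $m=|\wh\theta_j-\theta_j|\ge m_0$. Set
\[
(I,b,b')=\begin{cases}
\bigl((\theta_j,\wh\theta_j],\ \bR_j,\ \bL_j\bigr)&\text{if }\wh\theta_j>\theta_j,\\[2pt]
\bigl((\wh\theta_j,\theta_j],\ \bL_j,\ \bR_j\bigr)&\text{if }\wh\theta_j<\theta_j.
\end{cases}
\]
Since $\theta_j$ is in the search range,
$L_I(b')-L_I(b)=Q_j(\wh\theta_j)-Q_j(\theta_j)\le0$. Since $m<2G$, the interval
$I$ lies in one segment. Its coefficient vector $\beta_I^*$ is estimated by $b$,
while $b'$ estimates the vector on the other side of $\theta_j$. For
$u=b'-\beta_I^*$ and $v=b-\beta_I^*$, Lemma~\ref{lem:lasso}, \eqref{eq:kappa} and
Condition~\ref{cond}(b) therefore give
\[
|u|_2^2\ge(\delta_j-\kappa)^2\ge\tfrac{23}{24}\delta_j^2,\qquad
\bar\omega|v|_2^2\le\tfrac12\omega\delta_j^2,\qquad
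|u|_1+|v|_1\le\sqrt{2\s}\,(\delta_j+8\kappa)\le2\sqrt\s\,\delta_j .
\]
By~\eqref{eq:re} and then~\eqref{eq:basic},
\[
\frac{\omega\delta_j^2}3\le
\Bigl(\frac{23}{24}-\frac12-\frac1{16}\Bigr)\omega\delta_j^2
\le\|u\|_I^2-\|v\|_I^2\le\frac{4\cdev\rho\sqrt\s\,\delta_j}{\sqrt m}.
\]
Solving for $m$ gives~\eqref{eq:rate}. Multiplying~\eqref{eq:rate} by
$\delta_j^2\le C_\delta^2$ gives~\eqref{eq:rate:orig}. \qed

\subsection{Proof of Proposition~\ref{prop}}

Let $\xi,\xi',\zeta_1,\zeta_2,\dots$ be independent uniform random signs. In both
examples $n/G$ is fixed, $G\to\infty$, $\rho=\sqrt{\log n}$, $\tau=0$ and
$C_0=\cdev=1$. The $\beta_j$ do not depend on $G$, so Assumption~\ref{a:bdd}
holds, and Assumption~\ref{a:band}(b) holds eventually for any $C_1$.

\subsubsection{Proof of Proposition~\ref{prop}~(i)}

Take $p=1$, $x_t=\zeta_t$ and $\varepsilon_t=(-1)^t\xi\zeta_t$. Then
Assumption~\ref{a:mom} and $\mc R$ hold with $\omega=\bar\omega=1$. Also
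$z_I=\sum_{t\in I}\varepsilon_tx_t=\xi\sum_{t\in I}(-1)^t$, so both deviation
events hold, and $z_I=0$ when $|I|$ is even. For a large integer $N$, let
\[
G=20N,\quad n=7G,\quad\theta_1=3G-N,\quad\theta_2=5G-N,\quad
(\beta_0,\beta_1,\beta_2)=(1,2,22).
\]
Choose $r=1/5$, $\eta=1$, $\lambda=4\rho$ and $D=\sqrt G/10$. Then \eqref{eq:thr}
and Condition~\ref{cond}(b) hold for large $N$.

On each window of length $G$, the Lasso is
$\wh\beta_I=\beta_I^*-\lambda/(2\sqrt G)$, so $U_k=H_k$. The grid consists of
multiples of $4N$, so $k_1=3G$. But $U_{3G}=19/20<1=U_{4G}$, and $k_1$ is not
accepted. Appendix~\ref{app:i} showed, without Condition~\ref{cond}, that only
$k_1$ and $k_2$ can be accepted. Hence $\wh q\le1<q$. \qed

\subsubsection{Proof of Proposition~\ref{prop}~(ii)}

Take $p=2$, $q=1$, $G=4N$, $n=4G$, $\theta_1=2G$, $\beta_0=(1,1)^\top$,
$\beta_1=(2,1)^\top$ and $A=4000$. Toss an independent fair coin. On heads, let
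$\alpha_t=A$ for $t\le\theta_1+N$ and $\alpha_t=1$ afterwards. On tails, exchange
the two values. With $e_t=(-1)^{\lfloor t/2\rfloor}$, set
\[
x_t=\zeta_t\bigl(1,\ (-1)^t\xi\alpha_t\bigr)^\top,\qquad
\varepsilon_t=\xi'\zeta_te_t .
\]
Then $\Sigma_x=\mathrm{diag}(1,(1+A^2)/2)$, and Assumption~\ref{a:mom} holds with
$\omega=1$ and $\bar\omega=A^2$.

The sums of $e_t$, $(-1)^t\alpha_t$ and $(-1)^t\alpha_te_t$ over intervals are
bounded uniformly in the interval and in $G$. Thus
\begin{equation}\label{eq:gram}
\sum_{t\in I}x_tx_t^\top=\mathrm{diag}\Bigl(|I|,\sum_{t\in I}\alpha_t^2\Bigr)+O(1),
\qquad\sum_{t\in I}\varepsilon_tx_t=O(1).
\end{equation}
Both $O(1)$ terms vanish if $|I|=G$ and $\alpha_t$ is constant on $I$. The vector
$\beta(t)-\beta_I^*$ is bounded, has second coordinate zero, and sums to zero
over $I$. Applying~\eqref{eq:gram} on each side of $\theta_1$ therefore gives
$z_I=O(1)$. So $\mc D^{(1)}\cap\mc D\cap\mc R$ holds for a suitable constant
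$\cre$ and all large $G$.

Choose $r=1/G$, $\eta=1/2$, $\lambda=\sqrt G/1000$ and $D=0.08\sqrt G$. These
satisfy the hypotheses of Theorem~\ref{thm}(i) for large $G$, so
$|\wt\theta_1-\theta_1|<G/8$. Suppose that the coin shows heads. Then
$\alpha_t=A$ on the left window in~\eqref{eq:windows} and $\alpha_t=1$ on the
right one. By~\eqref{eq:gram}, both Lasso problems separate over the
coordinates. With $\nu=\lambda/(2\sqrt G)=1/2000$, their solutions are
\[
\bL_1=\beta_0-\nu(1,A^{-2})^\top,\qquad\bR_1=\beta_1-\nu(1,1)^\top .
\]
The point $\theta_1+N$ is in the search range. For any smaller $k$ in that range,
let $J=(k,\theta_1+N]$. Using~\eqref{eq:gram} on each side of $\theta_1$, and
$A\nu=2$,
\begin{align*}
Q_1(k)-Q_1(\theta_1+N)&=L_J(\bR_1)-L_J(\bL_1)\\
&\ge|J|\bigl\{A^2\nu^2-(1+\nu)^2-\nu^2/A^2\bigr\}-O(1)\ \ge\ 2|J|-O(1).
\end{align*}
Hence $\wh\theta_1-\theta_1\ge G/4-O(1)$. Here $\delta_1=1$, while the right-hand
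side of~\eqref{eq:rate:orig} is $O(\log G)$. \qed

\end{document}
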